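\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Mesh-independent convergence of local energy function approximations
for Navier--Stokes flows with Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed finite elements turn Dirichlet boundary control of the Navier--Stokes
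equations into a Stokes-type differential-algebraic equation (DAE) with the
control in the constraint. Taylor coefficients of its future energy function
can be computed on each mesh, but finite-dimensional theory does not say
whether they remain meaningful as the mesh is refined. We show that they do,
in two and three dimensions, near a steady flow whose linearization is
detectable and is stabilizable by finitely many actuators. We assume
quasi-uniform meshes, standard stable elements with convection in divergence
form, and a polygon or polyhedron with $H^{1+\sigma}$ elliptic regularity,
$1/2<\sigma\le1$. The series for the local energy function and the optimal
feedback converge geometrically on a ball whose radius, in a Besov norm of
order $1/2$, is independent of the mesh size $h$. Terms of every degree converge
to those of the flow equations at the rate $h^\theta$, for any
$\theta<\sigma-1/2$. A static polynomial feedback computed on sufficiently fine
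meshes, possibly a different one for each degree, locally stabilizes the
Navier--Stokes equations without a compatibility condition, and we bound its
excess cost. The local energy is a minimum over trajectories that stay small in
$L^{3,\infty}$. For the DAE, it is also the minimum over all controls below a
mesh-independent amplitude. On convex polygons, with full velocity output and
max-norm stable elements, it is the minimum over all square integrable controls.
\end{abstract}

\section{Introduction}

The future energy function of an input-output system assigns to each initial
state the least value of
\begin{equation}\label{eq:cost}
J=\frac12\int_0^\infty \|y(t)\|^2+\frac1\eta|u(t)|^2\,dt,\qquad \eta>0,
\end{equation}
and it determines the optimal feedback law. For analytic systems in finite
dimensions, its Taylor series can be found one degree at a time and converges
near the origin \cite{Albrekht,Lukes}. Kronecker product formulations have made
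this calculation practical \cite{BZ,KGBB,CK}. Adjerid and Borggaard \cite{AB}
carried it over to the Stokes-type DAE
\begin{equation}\label{eq:dae}
\begin{aligned}
E_{11}\dot x_1&=A_{11}x_1+A_{12}x_2+N(x_1\otimes x_1)+B_1u,\\
0&=A_{12}^\top x_1+B_2u,\qquad y=C_1x_1.
\end{aligned}
\end{equation}
They include the case $B_2\ne0$, where index reduction produces terms that are
bilinear in the state and control, and terms that are quadratic in the control.

The principal source of such systems is flow control; see \cite{BB} for a recent
use of polynomial feedback in a wake. Let $\bar v$ be a steady flow in a bounded
domain $\Omega$ of dimension two or three. A perturbation driven by $m$ boundary
actuators satisfies
\begin{equation}\label{eq:ns}
\begin{gathered}
v_t-\nu\Delta v+\dv(\bar v\otimes v+v\otimes\bar v+v\otimes v)+\nabla\pi=0,
\qquad \dv v=0,\\
v=g\,u(t)\ \text{ on }\partial\Omega,\qquad y=Cv.
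\end{gathered}
\end{equation}
Here $u(t)\in\R^m$, the columns of $g$ may have normal components, and $C$ is a
bounded operator from $L^2(\Omega)$ to a Hilbert space. Each mesh gives a
different DAE \eqref{eq:dae}, which raises three questions. Does the region of
convergence of the series survive mesh refinement? Do its terms converge? Does
the computed feedback work when applied to \eqref{eq:ns}?

Earlier work addresses these questions in separate settings. Breiten, Kunisch
and Pfeiffer \cite{BKP} in two dimensions, and Breiten and Kunisch \cite{BK} in
three, justify Taylor approximations of each fixed degree. Their control is
distributed, and they do not analyze discretization. For boundary control,
approximation theory is available for the linear-quadratic problem. See Lasiecka
and Triggiani \cite{LT} and, closest to our setting, Badra and Raymond
\cite{BR1,BR2}. Those results concern the first term of the feedback series.

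In three dimensions there is a further obstacle. The Sobolev spaces in which the
nonlinear problem is well posed impose compatibility between the state and its
boundary values, and a static feedback does not respect this condition. Remedies
include time-dependent gains \cite{Ray3D} and dynamic controllers \cite{Badra}.
Lasiecka, Priyasad and Triggiani \cite{LPT} instead obtain stabilizing linear
feedback in $L^q$-based Besov spaces that do not see boundary conditions.

This paper answers the three questions affirmatively, locally and under
Hypothesis~1 below, with constants independent of both the mesh and the degree.
We borrow the idea of a Besov state space from \cite{LPT}, but use the
$L^2$-based space of type $B^{1/2}_{2,\infty}$. It is just large enough to
contain the Dirichlet liftings, and just small enough for the endpoint bilinear
estimate of Meyer \cite{Meyer} and Yamazaki \cite{Yamazaki}. Since it is defined
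by the spectral theorem, it has an exact analogue on every mesh. No $L^p$ theory
for the discrete Stokes semigroup is needed, and the domain need not be convex.

Section~2 describes the discretization. Section~3 states the results on energy
functions and Section~4 those on feedback. The proofs are in the appendix.

\section{Background}

\subsection{Stokes-type discretization and index reduction}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$. Let $H$ and $V$ be the closures of the solenoidal test functions
in $L^2$ and $H^1_0$, and let $P:L^2\to H$ be the Leray projector. Given velocity
and pressure spaces $U_h\subset H^1$ and $Q_h\subset L^2$, set
\[
V_h=\{\phi\in U_h\cap H^1_0:\ (\dv\phi,q)=0\text{ for all }q\in Q_h\}.
\]
The discrete velocity $v(t)\in U_h$ satisfies
\begin{gather}
\frac{d}{dt}(v,\phi)+\nu(\nabla v,\nabla\phi)=(F_h(v),\nabla\phi)
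\quad(\phi\in V_h),\label{eq:fe}\\
v=g_hu\ \text{ on }\partial\Omega,\qquad (\dv v,q)=0\quad(q\in Q_h),
\label{eq:con}
\end{gather}
where $F_h(v)=\bar v_h\otimes v+v\otimes\bar v_h+v\otimes v$. Imposing
\eqref{eq:con} by multipliers gives \eqref{eq:dae}, with $B_1=0$ and with $B_2$
determined by $g_h$.

The projection method of \cite{HSS,AB} has the following coordinate-free form.
Let $H_h$ be $V_h$ with the $L^2$ norm, and let $P_h:L^2\to H_h$ be the orthogonal
projector. Define the Stokes operator $S_h$ on $H_h$, and $R_hF\in V_h$, by
\[
(S_hx,\phi)=\nu(\nabla x,\nabla\phi),\qquad
\nu(\nabla R_hF,\nabla\phi)=(F,\nabla\phi)\qquad(\phi\in V_h).
\]
Let $D_hu$ minimize the Dirichlet integral in $U_h$ subject to \eqref{eq:con},
and put $G_h=(I-P_h)D_h$. The differential variable $x=P_hv$, called $x_f$ in
\cite{AB}, satisfies
\begin{equation}\label{eq:red}
\dot x+S_hx=S_h\bigl(P_hD_hu+R_hF_h(v)\bigr),\qquad v=x+G_hu,\qquad x(0)=x^0.
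\end{equation}
We keep the feedthrough term in the output $y=Cv$.

The index $h=0$ will denote the flow equations. Thus $H_0=H$, $V_0=V$, $P_0=P$,
$\bar v_0=\bar v$, and $D_0u$ is the Stokes extension of $gu$. As in
\cite{RayD}, a solution of \eqref{eq:ns} means a solution of \eqref{eq:red} with
$h=0$, in variation-of-constants form. Only $Pv(0)$ is prescribed.

\medskip\noindent\textbf{Hypothesis 1.}
\begin{enumerate}
\item $\Omega$ is a connected Lipschitz polygon or polyhedron. For some
$\sigma\in(1/2,1]$, the solution operator of the no-slip Stokes problem is
bounded from $H^{\sigma-1}$ to $H^{1+\sigma}\times H^\sigma$, and $P$ is bounded
on $H^\sigma$.
\item The meshes are simplicial, shape regular and quasi-uniform. The space
$U_h$ consists of piecewise polynomials of bounded degree. Both $U_h$ and $Q_h$
contain the continuous piecewise linears. There is a Fortin operator
$I_h:H^1_0\to U_h\cap H^1_0$ with
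\[
(\dv(w-I_hw),q)=0\quad(q\in Q_h),\qquad
\|w-I_hw\|+h\|\nabla I_hw\|\le ch\|\nabla w\|.
\]
\item The columns of $g$ and $g_h$ have zero net flux. They are traces of fields
in $H^1$ and $U_h$, respectively, with $H^1$ norms at most $c$. The fields
$\bar v$ and $\bar v_h$ are uniformly bounded in $H^1\cap L^\infty$, and
\[
\|g-g_h\|_{L^2(\partial\Omega)}+\|\bar v-\bar v_h\|_{L^6}\le ch^{1/2}.
\]
\item The linearization of \eqref{eq:ns} is stabilizable and detectable in the
following sense. There are bounded operators $K_s:H\to\R^m$ and $L_s$, from the
output space to $V$, such that it has no nonzero solution $e^{\lambda t}w$ with
$w\in H^1$ and $\operatorname{Re}\lambda\ge0$ in either of two cases: when
$u=K_sPv$, and when $u=0$ and the body force $L_sCv$ is added.
\end{enumerate}

Item 1 holds with $\sigma=1$ on convex domains, while re-entrant corners and
edges lower $\sigma$ \cite{Grisvard,Dauge}. Item 2 covers the MINI element and,
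under the usual mesh conditions, Taylor--Hood elements \cite{GR,GS}. Item 4
concerns only the flow equations. Nothing is assumed about the stabilizability
of the DAEs.

\subsection{Energy functions and their polynomial approximations}

A power series describes a local optimization problem, so a neighborhood must be
specified. We use the same one for every mesh.

\begin{definition}\label{def}
Fix $\delta>0$. A solution $(v,u)$ of \eqref{eq:red} on $(0,\infty)$ is
\emph{admissible} if $u\in L^2(0,\infty;\R^m)$ and
$\|v(t)\|_{L^{3,\infty}(\Omega)}\le\delta$ for almost every $t$. The \emph{local
future energy} $\cE_h(x^0)$ is the infimum of \eqref{eq:cost} over admissible
solutions.
\end{definition}

For $h>0$, write \eqref{eq:red} as $\dot x=f_h(x,u)$ and the running cost as
$\ell_h(x,u)$. Al'brekht's method inserts power series for the energy $\cE$ and
the feedback $K$ into the Hamilton--Jacobi--Bellman equations
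\begin{equation}\label{eq:hjb}
\cE'(x)f_h(x,u)+\ell_h(x,u)=0,\qquad
\partial_u\bigl[\cE'(x)f_h(x,u)+\ell_h(x,u)\bigr]=0
\qquad\text{at }u=K(x).
\end{equation}
The lowest-degree terms give a Riccati equation, whose stabilizing solution is
selected. Each higher coefficient of $\cE$ then solves a linear system whose
matrix is a Kronecker sum of a stable matrix. Since $\partial_u^2\ell_h>0$, the
coefficients of both series are uniquely determined \cite{Lukes,BZ}. These are
the quantities that the projected and monolithic formulations of \cite{AB} are
designed to compute.

\section{Mesh-independent convergence}

Let $\Delta_j$, $j\in\mathbb Z$, be the spectral projector of $S_h$ for the
interval $[4^j,4^{j+1})$. We measure states by
\[
\|x\|_*=\sup_j2^{j/2}\|\Delta_jx\|,\qquad X_h=\{x\in H_h:\ \|x\|_*<\infty\}.
\]
For $x\in V_h$ we have $\|x\|_*^4\le\nu\|x\|^2\|\nabla x\|^2$. Smallness in this
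norm can therefore be checked with the mass and stiffness matrices.

\begin{theorem}\label{thm:main}
Assume Hypothesis 1 and fix $0<\theta<\sigma-1/2$. There are positive constants
$\delta,h_0,\rho,M$ such that, for $h=0$ and every mesh with $h\le h_0$, there are
homogeneous polynomials $\cE_{h,k}$ and $K_{h,k}$ of degree $k\ge1$ on $X_h$, with
$\cE_{h,1}=0$, that have the following properties. Write $\kappa=\|x^0\|_*/\rho$.
\begin{enumerate}
\item[(i)] For all $k$ and all $x^0\in X_h$,
\[
|\cE_{h,k}(x^0)|+|K_{h,k}(x^0)|\le M\kappa^k.
\]
\item[(ii)] If $\kappa\le1/2$, there is a unique optimal admissible solution
$(v^*,u^*)$. With $x^*=P_hv^*$,
\[
\cE_h(x^0)=\sum_{k\ge2}\cE_{h,k}(x^0),\qquad
u^*(t)=K_h(x^*(t)):=\sum_{k\ge1}K_{h,k}(x^*(t))\quad(t\ge0).
\]
\item[(iii)] For $h>0$, $\cE_{h,k}$ and $K_{h,k}$ are the terms produced by
Al'brekht's method.
\item[(iv)] For all $k$ and all $x^0\in X_0$,
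\[
|\cE_{h,k}(P_hx^0)-\cE_{0,k}(x^0)|+|K_{h,k}(P_hx^0)-K_{0,k}(x^0)|
\le Mh^\theta\kappa^k.
\]
\end{enumerate}
\end{theorem}

In particular, for $x^0\in X_0$ with $\kappa\le1/2$,
\[
\Bigl|\cE_0(x^0)-\sum_{k=2}^d\cE_{h,k}(P_hx^0)\Bigr|
\le2M\bigl(h^\theta\kappa^2+\kappa^{d+1}\bigr).
\]
Thus the limits $h\to0$ and $d\to\infty$ may be taken independently.

\begin{remark}
The usual critical space in three dimensions is $D(S_0^{1/4})$, and
boundary-driven trajectories do not stay in it. If $gu$ is a nonzero tangential
field, then $D_0u\in H\cap H^1$ has nonzero trace. It belongs to $X_0$ by
Lemma~\ref{lem:stat}, but not to $D(S_0^{1/4})\subset H^{1/2}_{00}$. Hence the
Stokes response $(I-e^{-tS_0})D_0u$ to a constant input lies outside
$D(S_0^{1/4})$ for every $t>0$.
\end{remark}

For the DAEs, the restriction on the state in Definition~\ref{def} can be
exchanged for an actuator limit, and in one important case it can be dropped. A
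trajectory that blows up is assigned infinite cost.

\begin{theorem}\label{thm:global}
In the setting of Theorem~\ref{thm:main}, and after decreasing $\rho$
independently of $h$, the following hold for $0<h\le h_0$ and $\kappa\le1/2$.
\begin{enumerate}
\item[(i)] There is $\delta_1>0$, independent of $h$, such that $u^*$ minimizes
\eqref{eq:cost} among all measurable controls with $|u(t)|\le\delta_1$.
\item[(ii)] Suppose that $\Omega$ is a convex polygon, that $C=I$, and that
\begin{equation}\label{eq:max}
\|\nabla S_h^{-1}P_hf\|_{L^\infty}\le c_p\|f\|_{L^p}\qquad(p>2)
\end{equation}
uniformly in $h$. Then $u^*$ minimizes \eqref{eq:cost} among all controls in
$L^2(0,\infty;\R^m)$.
\end{enumerate}
\end{theorem}

Estimate \eqref{eq:max} follows from Stokes regularity on convex polygons
whenever the Stokes projection is max-norm stable, as it is for the elements
treated in \cite{GNS}.

\section{Polynomial feedback for the flow equations}

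The next result describes the closed loop, first for the DAE on which the
feedback was designed and then for the Navier--Stokes equations.

\begin{theorem}\label{thm:loop}
The constants in Theorem~\ref{thm:main}, together with a rate $\omega>0$, can be
chosen so that the following holds for every degree $d\ge1$ and every initial
state with $\kappa\le1/2$. Each closed loop below has exactly one solution with
\[
\|x(t)\|_*+|u(t)|\le Me^{-\omega t/2}\|x^0\|_*\qquad(t\ge0),
\]
and this solution is admissible.
\begin{enumerate}
\item[(i)] For the DAE with $0<h\le h_0$ and $u=\sum_{k=1}^dK_{h,k}(x)$,
\[
0\le J-\cE_h(x^0)\le M\kappa^{2d+2}.
\]
\item[(ii)] For the Navier--Stokes equations \eqref{eq:ns}, with $x=Pv$ and
\[
u=\sum_{k=1}^dK_{h_k,k}(P_{h_k}x),\qquad h_1,\dots,h_d\in(0,h_0],
\]
we have
\begin{equation}\label{eq:excess}
0\le J-\cE_0(x^0)\le M\Bigl(\kappa^{d+1}+\sum_{k=1}^dh_k^\theta\kappa^k\Bigr)^2.
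\end{equation}
\end{enumerate}
\end{theorem}

No relation between the boundary values of $x^0$ and $gu(0)$ is required.

\begin{remark}
The meshes in (ii) need not be equal or nested. Given $\varepsilon>0$ and
$\kappa<1/2$, it is enough to take $\kappa^{d+1}\le\varepsilon$ and
$h_k^\theta\le\min\{h_0^\theta,\varepsilon(2\kappa)^{-k}\}$ to obtain an excess
cost of at most $4M\varepsilon^2$. The permitted mesh size grows geometrically
with the degree until it reaches $h_0$. The Kronecker systems of highest order
can thus be solved on the coarsest meshes.
\end{remark}

\section{Conclusions and Future Work}

Under Hypothesis 1, the polynomial approximations for Stokes-type DAEs form a
convergent method for local optimal Dirichlet control of the Navier--Stokes
equations. The guaranteed radius of convergence, basin of attraction and decay
rate do not deteriorate as the mesh is refined or the degree is raised.

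We do not claim that the rate $h^\theta$ is sharp, and we have not tracked the
dependence of $\rho$ on the Reynolds number. The past energy function, graded
meshes, outflow conditions and other discrete forms of the convection term are
not covered. Optimality among all $L^2$ controls is proved only in the setting of
Theorem~\ref{thm:global}(ii).

\section{Appendix: proofs of Theorems \ref{thm:main}--\ref{thm:loop}}

We first fix notation and prove five lemmas. Constants in $\lesssim$ are
independent of $h\in[0,1]$, of the degree, and of the length of any time
interval. Put $s=1-\sigma\in[0,1/2)$ and $T_h=S_h^{-1}P_h$. By the Poincar\'e
inequality, $S_h\ge2\mu$ for some $\mu>0$ independent of $h$.

We index Lebesgue and weak Lebesgue spaces by smoothness:
\[
L_\alpha=L^{p}(\Omega),\qquad Y_\alpha=L^{p,\infty}(\Omega),\qquad
\frac1p=\frac12-\frac\alpha3.
\]
These exponents are used in both dimensions. Thus $Y_{1/2}=L^{3,\infty}$, the
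dual of $L_\alpha$ is $L_{-\alpha}$, and
\begin{equation}\label{eq:holder}
Y_\alpha\cdot Y_\beta\subset Y_{\alpha+\beta-3/2},\qquad
Y_\alpha\subset L_\beta\quad(\beta<\alpha).
\end{equation}
Set
\[
|x|_\alpha=\|S_h^{\alpha/2}x\|,\qquad [x]_\alpha=\sup_j2^{j\alpha}\|\Delta_jx\|,
\]
and let $X^\alpha$ be the space with norm $[\cdot]_\alpha$, so $X^{1/2}=X_h$. For
$0<\alpha<1$ these are the norms of $(H_h,V_h)_{\alpha,2}$ and
$(H_h,V_h)_{\alpha,\infty}$, up to constants independent of $h$ \cite{BL}. Hence
\begin{equation}\label{eq:sob}
\|x\|_{L_\alpha}\lesssim\|x\|_{H^\alpha}\lesssim|x|_\alpha\qquad(0\le\alpha\le1).
\end{equation}
For $h>0$ we also have the inverse inequality
$|x|_\alpha\lesssim h^{\beta-\alpha}|x|_\beta$ when $\beta\le\alpha$. Finally,
$L^q_\omega(X)$ is the space of $f$ with $e^{\omega t}\|f(t)\|_X\in L^q(0,\infty)$.
The subscript is omitted when $\omega=0$.

\subsection{Estimates for the Stokes problem}

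Fractional stability estimates like those in part (b) below go back to Guermond
and Pasciak \cite{GP}.

\begin{lemma}\label{lem:stat}
Let $0\le\beta<1/2$ and $\beta\le\alpha\le1$.
\begin{enumerate}
\item[(a)] For $x\in H$,
\[
|P_hx|_\alpha\lesssim|x|_\alpha,\qquad \|P_hx\|_*\lesssim\|x\|_*,\qquad
\|x-P_hx\|_{H^\beta}\lesssim h^{\alpha-\beta}|x|_\alpha.
\]
\item[(b)] For vector fields $w$,
\[
|P_hw|_\beta\lesssim\|w\|_{H^\beta},\qquad \|P_hw\|_*\lesssim\|w\|_{H^\sigma},
\qquad \|P_h(w-Pw)\|\lesssim h^\sigma\|w\|_{H^\sigma}.
\]
By duality, $\|f\|_{H^{-\beta}}\lesssim|f|_{-\beta}$ for $f\in H_h$.
\item[(c)] If $\beta\ge s$, $f\in L^2$ and $\|f\|_{H^{-\beta}}\le1$, then
\[
\|\nabla T_hf\|_{L_{1-\beta}}\lesssim1,\quad
\|\nabla(T_h-T_0)f\|_{L_{1-\alpha}}\lesssim h^{\alpha-\beta},\quad
\|(T_h-T_0)f\|_{H^\beta}\lesssim h^{2-2\beta}.
\]
\item[(d)] For $|u|\le1$,
\begin{gather*}
\|D_hu\|_{H^1}+\|P_hD_hu\|_*\lesssim1,\\
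\|(D_h-D_0)u\|+\|P_hD_hu-P_hPD_0u\|\lesssim h^{1/2}.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $I_h$ maps $V$ into $V_h$, so $\|x-P_hx\|\lesssim h|x|_1$. The
inverse inequality, applied to $P_hx-I_hx$, gives $|P_hx|_1\lesssim|x|_1$.
Interpolation with $\|P_h\|\le1$ gives the first two claims. It also bounds
$x-P_hx$ by $h^\alpha|x|_\alpha$ in $L^2$ and by $|x|_\alpha$ in $H^\alpha$, which
gives the third.

(b) First let $h=0$. The Bogovski\u{\i} right inverse $\mathfrak B$ of the
divergence preserves test functions and is bounded from $L^2$ to $H^1_0$ and from
$(H^1)'$ to $L^2$ \cite{GHH}. So $I-\mathfrak B\dv$ extends from test functions
to a bounded projection of $L^2$ onto $H$ and of $H^1_0$ onto $V$. Consequently
\[
H\cap(L^2,H^1_0)_{\alpha,q}\subset(H,V)_{\alpha,q}\qquad(0<\alpha<1).
\]
For $0<\beta<1/2$ we have $H^\beta=(L^2,H^1_0)_{\beta,2}$ \cite{Grisvard}. For
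$w\in H^1$, the integral of $|w|^2$ over a boundary strip of width $t$ is
$O(t\|w\|\|w\|_{H^1})$. Cutting $w$ off in that strip, or using $z=0$ when
$t\|w\|_{H^1}>\|w\|$, gives
\[
\inf_{z\in H^1_0}\bigl(\|w-z\|+t\|\nabla z\|\bigr)
\lesssim t^{1/2}\|w\|^{1/2}\|w\|_{H^1}^{1/2}.
\]
Therefore $H^\sigma\subset(L^2,H^1)_{1/2,1}\subset(L^2,H^1_0)_{1/2,\infty}$. Since
$P$ is bounded on $H^\sigma$ and, by interpolation, on $H^\beta$, the claims hold
for $h=0$.

For $h>0$, write $w=Pw+\nabla\varphi$ and apply (a) to $Pw$. The projector $P_h$
annihilates gradients of continuous piecewise linears. Thus
$\|P_h\nabla\varphi\|\lesssim h^\tau\|w\|_{H^\tau}$ for $\tau\in\{\beta,\sigma\}$,
and the inverse inequality finishes the proof.

(c) By interpolation, Stokes regularity holds with $1-\beta$ in place of
$\sigma$. The standard energy and duality estimates for stable mixed methods
\cite{GR} give $\|\nabla(T_h-T_0)f\|\lesssim h^{1-\beta}$ and the third claim. Let
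$z$ be the piecewise linear Scott--Zhang interpolant of $T_0f\in H^{2-\beta}$.
Then $\|\nabla z\|_{L_{1-\beta}}\lesssim1$ and
\[
\|\nabla(T_hf-z)\|_{L_{1-\beta}}\lesssim h^{\beta-1}\|\nabla(T_hf-z)\|\lesssim1.
\]
This is the first claim. H\"older's inequality between $L^2$ and $L_{1-\beta}$
gives the second.

(d) Let $w\in U_h$ be a bounded extension of $g_hu$. Then
$w-I_h\mathfrak B\dv w$ satisfies \eqref{eq:con}. This bounds $D_hu$ in $H^1$, and
(b) bounds $P_hD_hu$. Put $e=(D_h-D_0)u$. For $\|f\|\le1$, let $z=T_0f$ have
pressure $\pi$. Since $D_hu$ is orthogonal to $V_h$ in the Dirichlet inner
product, also for $h=0$, Green's formula gives, for every $q\in Q_h$,
\[
(f,e)=\nu(\nabla(z-T_hf),\nabla D_hu)-(\pi-q,\dv D_hu)
-\int_{\partial\Omega}(\nu\partial_nz-\pi n)\cdot(g_h-g)u.
\]
The first two terms are $O(h^\sigma)$ for a suitable $q$. The traction is bounded
in $L^2(\partial\Omega)$ because $\sigma>1/2$, so the last term is $O(h^{1/2})$.
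The remaining estimate follows from (b) with $w=D_0u$.
\end{proof}

Define the operators
\begin{gather*}
(\Lambda_h\xi)(t)=\int_0^tS_he^{-(t-\tau)S_h}\xi(\tau)\,d\tau,\qquad
\cB_h=G_h+\Lambda_hP_hD_h,\qquad \cG_h=\Lambda_hR_h,\\
\cN_h(a)b=\cG_h(a\otimes b+b\otimes a),\qquad \cA_h=\cN_h(\bar v_h).
\end{gather*}
Then \eqref{eq:red} becomes
\begin{equation}\label{eq:state}
(I-\cA_h)v=e^{-tS_h}x^0+\cB_hu+\tfrac12\cN_h(v)v.
\end{equation}
Adjoints are taken in $L^2$ of space and time. Thus
$\cG_h^*=\nabla T_h\Lambda_h^*P_h$, and $\cN_h(a)^*r=(\Psi+\Psi^\top)a$ with
$\Psi=\cG_h^*r$.

The next lemma is a mesh-uniform form of the maximal regularity theorem of Da
Prato and Grisvard \cite{DG} and of the estimates in \cite{Meyer,Yamazaki}.

\begin{lemma}\label{lem:bounds}
Let $q\in\{2,\infty\}$ and $0\le\omega\le\mu/2$. The operators $\Lambda_h$ and
$\Lambda_h^*$ are uniformly bounded on $L^q_\omega(X^\alpha)$ for every real
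$\alpha$. For $s<\alpha<1$, the following maps are uniformly bounded:
\begin{align*}
\cG_h&:L^q_\omega(Y_{\alpha-1})\to L^q_\omega(X^\alpha)\subset L^q_\omega(Y_\alpha),&
\cG_h^*&:L^q_\omega(Y_{-\alpha})\to L^q_\omega(Y_{1-\alpha}),\\
\cB_h&:L^q_\omega(\R^m)\to L^q_\omega(Y_{1/2}),&
P_h\cB_h&:L^q_\omega(\R^m)\to L^q_\omega(X_h).
\end{align*}
So is $\cB_h^*:L^q_\omega(Y_{-\alpha})\to L^q_\omega(\R^m)$ when $\alpha<1/2$.
\end{lemma}

\begin{proof}
The spectral theorem gives
\begin{equation}\label{eq:dyadic}
\|\Delta_jS_he^{-tS_h}\|\lesssim4^je^{-4^jt/2}e^{-\mu t}.
\end{equation}
Hence $e^{\omega t}[\Lambda_h\xi(t)]_\alpha$ and
$e^{\omega t}[\Lambda_h^*\xi(t)]_\alpha$ are bounded by a multiple of the
Hardy--Littlewood maximal function of $e^{\omega t}[\xi(t)]_\alpha$. This proves
the first claim.

We have $\|\nabla T_h\xi\|_{L_{1-\alpha}}\lesssim|\xi|_{-\alpha}$ for $\alpha=1$
by definition, and for $\alpha=s$ by Lemma~\ref{lem:stat}(b),(c). The adjoint of
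$\nabla T_h$ is $R_h$. Real interpolation of these estimates, of \eqref{eq:sob},
and of their duals gives, for $s<\alpha<1$,
\begin{align*}
\|x\|_{Y_\alpha}&\lesssim[x]_\alpha,&
[P_hr]_{-\alpha}&\lesssim\|r\|_{Y_{-\alpha}},\\
\|\nabla T_h\xi\|_{Y_{1-\alpha}}&\lesssim[\xi]_{-\alpha},&
[R_hF]_\alpha&\lesssim\|F\|_{Y_{\alpha-1}}.
\end{align*}
With Lemma~\ref{lem:stat}(d), these prove the four displayed bounds. Summing
\eqref{eq:dyadic} over $j$ gives
\begin{equation}\label{eq:kernel}
|S_he^{-tS_h}\xi|_\beta\lesssim t^{-1+(\alpha-\beta)/2}e^{-\mu t}[\xi]_\alpha
\qquad(0<\alpha-\beta<2).
\end{equation}
So the kernel of $\Lambda_hP_hD_h$ is integrable with values in $L_\beta$ for
every $\beta<1/2$, and $G_h$ is bounded into the same spaces. The bound for
$\cB_h^*$ follows from \eqref{eq:holder}.
\end{proof}

Estimate \eqref{eq:kernel} has two further consequences. First, the kernels of
$\cG_h$, $\cA_h$ and $\Lambda_hP_hD_h$ have $L^2$ operator norms bounded by a
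multiple of
\[
k_0(t)=|t|^{-3/4}e^{-\mu|t|}.
\]
Second, every kernel in Lemma~\ref{lem:bounds} is integrable after an arbitrarily
small loss in the spatial index. This justifies the use of adjoints below by
Fubini's theorem. It also shows that the integral operators take bounded
functions to functions that are continuous in time with values in $L^1(\Omega)$.
Such a function, if bounded in $Y_\alpha$, is continuous in $L_\beta$ for all
$\beta<\alpha$.

\begin{lemma}\label{lem:error}
Let $s<\beta<\alpha\le1/2$ and $0<\vartheta<\alpha-\beta$, with $q,\omega$ as in
Lemma~\ref{lem:bounds}. Each of the maps
\begin{align*}
\cG_h-\cG_0&:L^q_\omega(Y_{\alpha-1})\to L^q_\omega(Y_\beta),&
\cG_h^*-\cG_0^*&:L^q_\omega(Y_{-\beta})\to L^q_\omega(Y_{1-\alpha}),\\
\cB_h-\cB_0&:L^q_\omega(\R^m)\to L^q_\omega(Y_\beta),&
\cB_h^*-\cB_0^*&:L^q_\omega(Y_{-\beta})\to L^q_\omega(\R^m),
\end{align*}
and $e^{-tS_h}P_h-e^{-tS_0}:X_0\to L^\infty_\omega(Y_\beta)$, has norm
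$O(h^\vartheta)$.
\end{lemma}

\begin{proof}
We may increase $\beta$ and decrease $\alpha$ slightly. By \eqref{eq:holder}, it
then suffices to treat $\alpha<1/2$, with every space $Y$ replaced by the
corresponding space $L$. Suppose that $\xi_0\in H$ and $\xi_h\in H_h$ satisfy
\begin{equation}\label{eq:pair}
|\xi_0|_\alpha\lesssim1,\qquad|\xi_h-P_h\xi_0|_\beta\lesssim h^{\alpha-\beta}.
\end{equation}
We claim that
\begin{equation}\label{eq:kererr}
\|S_he^{-tS_h}\xi_h-S_0e^{-tS_0}\xi_0\|_{H^\beta}
\lesssim t^{-1}e^{-\mu t}\min\{h,\sqrt t\}^{\alpha-\beta}.
\end{equation}
The inverse inequality gives $|\xi_h|_\alpha\lesssim1$, so the bound with
$\sqrt t$ follows from \eqref{eq:kernel}.

For the bound with $h$, let $\Gamma$ be the contour
$\lambda=-\mu+\tau e^{\pm3\pi i/4}$, $\tau\ge0$, and put
$W_h=S_h(\lambda+S_h)^{-1}P_h=(I+\lambda T_h)^{-1}P_h$. Uniformly on $\Gamma$,
the operator $W_h$ is bounded in each norm $|\cdot|_\gamma$, and
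$|\lambda W_0\xi|_{-\beta}\lesssim|\xi|_{2-\beta}$. For $\xi\in H$, multiplication
by $I+\lambda T_h$ verifies the identity
\[
W_h\xi-P_hW_0\xi=W_h(T_0-T_h)\lambda W_0\xi.
\]
By Lemma~\ref{lem:stat}(b),(c), the right side has $|\cdot|_\beta$ norm
$O(h^{2-2\beta}|\xi|_{2-\beta})$. By Lemma~\ref{lem:stat}(a), the left side has
norm $O(|\xi|_\beta)$. Interpolation gives $O(h^{\alpha-\beta}|\xi|_\alpha)$.
Adding the terms $W_h(\xi_h-P_h\xi_0)$ and $(P_h-I)W_0\xi_0$, we obtain
\[
\|W_h\xi_h-W_0\xi_0\|_{H^\beta}\lesssim h^{\alpha-\beta}.
\]
Integration against $e^{\lambda t}d\lambda/(2\pi i)$ over $\Gamma$ proves
\eqref{eq:kererr}.

The right side of \eqref{eq:kererr}, multiplied by $e^{\mu t/2}$, has integral
$O(h^{\alpha-\beta}(1+|\log h|))=O(h^\vartheta)$. By Young's inequality, this
bounds both the convolution operator and its adjoint. It remains to check
\eqref{eq:pair} in each case.

For $\cG_h$, take $\xi_h=R_hF$ with $\|F\|_{L_{\alpha-1}}\le1$. For $f\in H_h$,
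\[
(\xi_h-P_h\xi_0,f)=(F,\nabla(T_h-T_0)f)\lesssim h^{\alpha-\beta}|f|_{-\beta}
\]
by Lemma~\ref{lem:stat}(b),(c). The same lemma gives
$(\xi_0,f)=(F,\nabla T_0f)\lesssim|f|_{-\alpha}$ for $f\in H$.

For $\cB_h$, take $\xi_h=P_hD_hu$ and use Lemma~\ref{lem:stat}(d) with the inverse
inequality. The remaining part $G_h-G_0$ is $O(h^\alpha)$ in $L^2$ and $O(1)$ in
$H^\alpha$ by Lemma~\ref{lem:stat}(a),(d). It is therefore $O(h^{\alpha-\beta})$ in
$H^\beta$.

For the semigroups, take $\xi_0=x^0$ and $\xi_h=P_hx^0$, and integrate
\eqref{eq:kererr} from $t$ to $\infty$.
\end{proof}

\subsection{The linear optimality system}

The following lemma converts mean-square bounds into pointwise ones. Conjugation
by exponential weights is used for optimality systems in \cite{GSS}.

\begin{lemma}\label{lem:weight}
Let $\cR$ be an integral operator on Hilbert-valued $L^2(0,\infty)$ whose kernel
has norm at most $ck_0(t-\tau)$, and suppose that $\|(I-\cR)^{-1}\|\le c$. For
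every sufficiently small $\omega>0$, depending only on $c$ and $\mu$,
\[
\|Z\|_{L^\infty_{\omega'}}\le c'\|(I-\cR)Z\|_{L^\infty_{\omega'}}
\qquad(Z\in L^2,\ \omega'\in\{0,\omega\}),
\]
where $c'$ depends only on $c,\mu,\omega$.
\end{lemma}

\begin{proof}
Let $f=(I-\cR)Z$, fix $t_0$, and set $\varphi(t)=\omega't-\omega|t-t_0|$. This
function is bounded above, so $e^\varphi Z\in L^2$. The kernel of
$e^\varphi\cR e^{-\varphi}-\cR$ is bounded by
$ck_0(t-\tau)(e^{2\omega|t-\tau|}-1)$, so this operator has norm $O(\omega)$. For
small $\omega\le\mu/4$ it follows that
\[
\|e^\varphi Z\|_{L^2}\lesssim\|e^\varphi f\|_{L^2}\lesssim\|f\|_{L^\infty_{\omega'}}.
\]
Now write $Z=f+\cR f+\cR^2f+\cR^3Z$. The function $k_1(t)=e^{2\omega|t|}k_0(t)$
belongs to $L^1\cap L^{6/5}$. This bounds the first three terms and shows that
$k_1*k_1*k_1\in L^2$. Since $\omega't_0\le\varphi(t)+2\omega|t-t_0|$,
\[
e^{\omega't_0}\|\cR^3Z(t_0)\|\lesssim\|k_1*k_1*k_1\|_{L^2}\|e^\varphi Z\|_{L^2}.
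\qedhere
\]
\end{proof}

Let $r$ be the multiplier for the linearization of \eqref{eq:state}. Eliminating
$u=-\eta\cB_h^*r$ from the optimality conditions leaves the operator
\[
\bL_h(v,r)=\bigl((I-\cA_h)v+\eta\cB_h\cB_h^*r,\ \ (I-\cA_h^*)r-C^*Cv\bigr).
\]
It acts on spaces that do not depend on the mesh.

\begin{lemma}\label{lem:linear}
There are $h_0>0$ and $\omega\in(0,\mu/4]$ such that the following hold for
$0\le h\le h_0$.
\begin{enumerate}
\item[(a)] For $q\in\{2,\infty\}$, $T<\infty$ and $v\in L^q(0,T;Y_{1/2})$,
\[
\|v\|_{L^q(0,T;Y_{1/2})}\lesssim\|(I-\cA_h)v\|_{L^q(0,T;Y_{1/2})}+\|Cv\|_{L^2(0,T)}.
\]
\item[(b)] The operator $\bL_h$ has a uniformly bounded inverse on
$L^\infty_\omega(L^2\times L^2)$, and on
$L^\infty_\omega(Y_\gamma\times Y_{-\alpha})$ for $s<\gamma\le1/2$ and
$s<\alpha<1/2$. On the latter spaces, the inverse preserves continuity in time
with values in $L^1(\Omega)$.
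\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cJ_h$ be causal convolution with $e^{-tS_h}P_hL_s$. On $L^2(0,\infty;L^2)$,
consider
\begin{equation}\label{eq:two}
I-\cA_h-\cJ_hC\qquad\text{and}\qquad I-\cA_h-\cB_hK_sP.
\end{equation}
For $h=0$, their Laplace symbols are compact perturbations of the identity and
are holomorphic for $\operatorname{Re}\lambda>-\mu$. A vector in the kernel of
either symbol belongs to $H^1$ and gives an exponential solution as in item 4 of
Hypothesis 1. Both symbols are therefore invertible for
$\operatorname{Re}\lambda\ge0$. As $|\lambda|\to\infty$ in this half-plane, they
converge in norm to $I$ and $I-G_0K_sP$. The latter is invertible because
$PG_0=0$. By the Paley--Wiener theorem, both operators have bounded causal
inverses.

By Lemmas~\ref{lem:bounds} and \ref{lem:error}, the operators \eqref{eq:two}
converge in norm as $h\to0$. Here we also use
$\|(\bar v_h-\bar v)\otimes v\|_{Y_{-1/2}}\lesssim h^{1/2}\|v\|$. A Neumann series
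gives uniformly bounded causal inverses for $h\le h_0$.

(a) Extend $(I-\cA_h-\cJ_hC)v$ by zero beyond $T$ and apply the causal inverse,
using Lemma~\ref{lem:weight} with $\omega'=0$ if $q=\infty$. Since $\cJ_h$ maps
$L^2$ in time to $L^2\cap L^\infty$, this bounds $v$ in $L^q(0,T;L^2)$ by the
stated right side. Then use $v=(I-\cA_h)v+\cA_hv$ and the bound for
$\cA_h:L^q(L^2)\to L^q(Y_{1/2})$.

(b) By the invertibility of the second operator in \eqref{eq:two}, the constraint
map $(v,u)\mapsto(I-\cA_h)v-\cB_hu$ has a uniformly bounded right inverse in the
space-time $L^2$ norms. By that of the first, $\|v\|\lesssim\|Cv\|+\|u\|$ in these
norms on its kernel. So the cost is uniformly coercive on the kernel. These are
the two conditions of the Babu\v ska--Brezzi theorem \cite{GR}, and $\bL_h$ is
uniformly invertible on $L^2(0,\infty;L^2\times L^2)$.

The instantaneous part of $\bL_h$ is
$\mathbb I_h(v,r)=(v+\eta G_hG_h^*r,\ r-C^*Cv)$. The equation
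$\mathbb I_h(v,r)=(f_1,f_2)$ is solved by $v=f_1+G_hu$ and $r=f_2+C^*Cv$, where
\[
(I+\eta G_h^*C^*CG_h)u=-\eta G_h^*(f_2+C^*Cf_1).
\]
Thus $\mathbb I_h^{-1}$ is uniformly bounded on $L^2\times L^2$. The rest of
$\bL_h$ is an integral operator with kernel $O(k_0(t-\tau))$. For the product of
$\Lambda_hP_hD_h$ with its adjoint, this follows from
$\int_0^\infty k_0(|t|+\tau)k_0(\tau)\,d\tau\lesssim k_0(t)$.
Lemma~\ref{lem:weight}, applied to $\mathbb I_h^{-1}\bL_h$, gives invertibility on
$L^\infty_\omega(L^2\times L^2)$. Data that are continuous in $L^2\times L^2$ give
continuous solutions, because the integral terms are continuous.

For data $(f_1,f_2)\in L^\infty_\omega(Y_\gamma\times Y_{-\alpha})$, put
$r=f_2+\tilde r$. Any solution in this space has
$\tilde r=\cA_h^*r+C^*Cv\in L^\infty_\omega(L^2)$, and the equation becomes
\[
\bL_h(v,\tilde r)=(f_1-\eta\cB_h\cB_h^*f_2,\ \cA_h^*f_2).
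\]
By Lemma~\ref{lem:bounds}, the right side is bounded in
$L^\infty_\omega(L^2\times L^2)$. It is continuous in $L^2\times L^2$ if the data
are continuous in $L^1$. Finally, $v=f_1+\cA_hv-\eta\cB_h\cB_h^*r$ is bounded in
$L^\infty_\omega(Y_\gamma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Choose $s<\beta<\gamma<1/2-\theta$ with $\beta<s+1/10$, and set
$\alpha=1/2+\beta-\gamma$. Then $\beta<\alpha<1/2$ and
$\alpha-\beta=1/2-\gamma>\theta$. We bound solutions in $\bS$ and measure errors
in the larger space $\bW$, where
\[
\bS=L^\infty_\omega(Y_{1/2}\times Y_{-\beta}),\qquad
\bW=L^\infty_\omega(Y_\gamma\times Y_{-\alpha}).
\]
Both are restricted to functions that are continuous in $L^1(\Omega)$.

\medskip\noindent\emph{Step 1: the series.}
For $Z=(v,r)$ and $Z'=(v',r')$, define
\[
\bQ_h(Z,Z')=\bigl(\tfrac12\cN_h(v)v',\ \cN_h(v)^*r'\bigr).
\]
We solve
\begin{equation}\label{eq:opt}
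\bL_hZ=(e^{-tS_h}x^0,0)+\bQ_h(Z,Z).
\end{equation}
With $u=-\eta\cB_h^*r$, this consists of \eqref{eq:state} and
\begin{equation}\label{eq:adj}
(I-\cA_h-\cN_h(v))^*r=C^*Cv.
\end{equation}
Lemma~\ref{lem:bounds} and \eqref{eq:holder} show that
$\bQ_h:\bS\times\bS\to\bS$ is uniformly bounded. Indeed,
$Y_{1/2}\cdot Y_{1/2}\subset Y_{-1/2}$ and
$Y_{1-\beta}\cdot Y_{1/2}\subset Y_{-\beta}$. Define
\[
Z_{h,1}=\bL_h^{-1}(e^{-tS_h}x^0,0),\qquad
Z_{h,k}=\sum_{i+j=k}\bL_h^{-1}\bQ_h(Z_{h,i},Z_{h,j})\quad(k\ge2).
\]
Then $Z_{h,k}$ is a sum over the at most $4^k$ binary trees with $k$ leaves. It is
the diagonal of a $k$-linear map from $X_h$ to $\bS$ of norm at most $c^k$. For
small $\|x^0\|_*$, the sum $Z=(v^*,r)=\sum_kZ_{h,k}$ converges, solves
\eqref{eq:opt}, and has $\|Z\|_\bS\lesssim\|x^0\|_*$. By bilinearity, it is the
only solution in a ball of $\bS$ of fixed radius.

Write $Z_{h,k}=(v_k,r_k)$, $u_k=-\eta\cB_h^*r_k$ and $u^*=\sum_ku_k$. The functions
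$u_k$ are continuous. Set
\begin{equation}\label{eq:terms}
K_{h,k}(x^0)=u_k(0),\qquad
\cE_{h,k}(x^0)=\frac12\sum_{i+j=k}\int_0^\infty
(Cv_i,Cv_j)+\frac1\eta u_i\cdot u_j\,dt.
\end{equation}
These satisfy (i) for small $\rho$, and $J(v^*,u^*)=\sum_k\cE_{h,k}(x^0)$.

\medskip\noindent\emph{Step 2: feedback form.}
Applying $P_h$ to \eqref{eq:state} and using Lemma~\ref{lem:bounds} gives
\begin{equation}\label{eq:decay}
\|x^*(t)\|_*+|u^*(t)|\lesssim e^{-\omega t}\|x^0\|_*.
\end{equation}
The adjoint operators commute with left shifts in time. Hence $Z(\cdot+\tau)$
solves \eqref{eq:opt} with initial state $x^*(\tau)$. For small $\rho$, uniqueness
gives $u^*(\tau)=K_h(x^*(\tau))$.

\medskip\noindent\emph{Step 3: optimality.}
Let $(v,u)$ be admissible with finite cost. Apply Lemma~\ref{lem:linear}(a), with
$q=2$, to \eqref{eq:state}. The quadratic term is at most
$c\delta\|v\|_{L^2(0,T;Y_{1/2})}$, so it can be absorbed if $\delta$ is small.
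Letting $T\to\infty$ gives $v\in L^2(Y_{1/2})$.

Take $\rho$ so small that $(v^*,u^*)$ is admissible. The differences $e=v-v^*$
and $w=u-u^*$ satisfy
\[
(I-\cA_h-\cN_h(v^*))e=\cB_hw+\cG_h(e\otimes e).
\]
The same absorption, with $\delta$ fixed small enough for both, gives
\begin{equation}\label{eq:obs}
\|e\|_{L^2(Y_{1/2})}\lesssim\|Ce\|_{L^2}+\|w\|_{L^2}.
\end{equation}
Pair the equation for $e$ with $r$, and use \eqref{eq:adj} and
$u^*=-\eta\cB_h^*r$. This evaluates the terms of $J(v,u)-J(v^*,u^*)$ that are
linear in $(e,w)$, and yields
\begin{equation}\label{eq:identity}
J(v,u)-J(v^*,u^*)=\frac12\|Ce\|_{L^2}^2+\frac1{2\eta}\|w\|_{L^2}^2
+\int_0^\infty(\cG_h^*r,e\otimes e)\,dt.
\end{equation}
The function $\cG_h^*r$ is $O(\|x^0\|_*)$ in $L^\infty(Y_{1-\beta})$, and
$1-\beta>1/2$. The last term is therefore
$O(\|x^0\|_*\|e\|^2_{L^2(Y_{1/2})})$. By \eqref{eq:obs}, for small $\rho$,
\begin{equation}\label{eq:growth}
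\|Ce\|_{L^2}^2+\|w\|_{L^2}^2\lesssim J(v,u)-J(v^*,u^*)
\lesssim\|Ce\|_{L^2}^2+\|w\|_{L^2}^2.
\end{equation}
Together with \eqref{eq:obs}, this proves optimality and uniqueness, and
completes (ii).

\medskip\noindent\emph{Step 4: Al'brekht's coefficients.}
Let $h>0$ and let $(x,u)$ be near the origin. Starting from $x$, apply the
constant control $u$ for a time $\tau$ and continue optimally. This is admissible,
and letting $\tau\to0$ gives
\[
\cE_h'(x)f_h(x,u)+\ell_h(x,u)\ge0.
\]
By Step 2, equality holds for $u=K_h(x)$. So the analytic functions $\cE_h$ and
$K_h$ satisfy \eqref{eq:hjb}. By \eqref{eq:decay}, the linearized closed loop is
stable. The uniqueness of the coefficients, recalled in Section 2.2, gives (iii).

\medskip\noindent\emph{Step 5: convergence in $h$.}
The map $\bQ_h$ is uniformly bounded from both $\bW\times\bS$ and $\bS\times\bW$
to $\bW$. This follows from Lemma~\ref{lem:bounds} and the inclusions
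\[
Y_\gamma\cdot Y_{1/2}\subset Y_{\gamma-1},\qquad
Y_{1-\beta}\cdot Y_\gamma\subset Y_{-\alpha},\qquad
Y_{1-\alpha}\cdot Y_{1/2}\subset Y_{-\alpha}.
\]
Apply Lemma~\ref{lem:error} with the index pairs $(1/2,\gamma)$ and
$(\alpha,\beta)$. Since $\|\bar v_h-\bar v\|_{Y_{1/2}}\lesssim h^{1/2}$, we obtain
\[
\|\bQ_h-\bQ_0\|_{\bS\times\bS\to\bW}+\|\bL_h-\bL_0\|_{\bS\to\bW}\lesssim h^\theta.
\]
The operator $\bL_h^{-1}$ is uniformly bounded on both spaces, and
$\bL_h^{-1}-\bL_0^{-1}=\bL_h^{-1}(\bL_0-\bL_h)\bL_0^{-1}$. Using also the
semigroup estimate of Lemma~\ref{lem:error}, we find
\begin{gather*}
\|\bL_h^{-1}\bQ_h-\bL_0^{-1}\bQ_0\|_{\bS\times\bS\to\bW}\lesssim h^\theta,\\
\|Z_{h,1}(P_hx^0)-Z_{0,1}(x^0)\|_\bW\lesssim h^\theta\|x^0\|_*.
\end{gather*}
In each tree, replace the $2k-1$ discrete nodes and leaves by their continuous
counterparts one at a time. Each replacement creates a factor $O(h^\theta)$ in
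$\bW$, which the mixed bounds for $\bQ_h$ and $\bQ_0$ carry to the root. Hence
\[
\|Z_{h,k}(P_hx^0)-Z_{0,k}(x^0)\|_\bW\le h^\theta(c\|x^0\|_*)^k.
\]
By the bounds for $\cB_h^*$ and $\cB_h^*-\cB_0^*$, the same estimate holds for the
controls $u_k$ in $L^\infty_\omega$. Substitution in \eqref{eq:terms} proves (iv),
after decreasing $\rho$. \qed

\subsection{Proof of Theorem \ref{thm:global}}

(i) It suffices to consider a control with $|u|\le\delta_1$ and
$J\le\cE_h(x^0)\lesssim\rho^2$. Since $h>0$, the function
$b(T)=\max_{t\le T}\|x(t)\|_*$ is continuous, and
$\|v\|_{L^\infty(0,T;Y_{1/2})}\lesssim b(T)+\delta_1$. Apply
Lemma~\ref{lem:linear}(a), with $q=\infty$, to \eqref{eq:state}. Then project
\eqref{eq:state} by $P_h$ and use Lemma~\ref{lem:bounds}. The result is
\[
b(T)\lesssim\rho+\delta_1+(b(T)+\delta_1)^2.
\]
For small $\rho$ and $\delta_1$, continuity gives $b(T)\lesssim\rho+\delta_1$ for
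all $T$, so the trajectory is admissible and Theorem~\ref{thm:main}(ii) applies.
A further decrease of $\rho$ ensures $|u^*|\le\delta_1$.

\medskip
(ii) We show that the cost dominates the last term of \eqref{eq:identity}
pointwise, as in Brenier's treatment of the Euler equations \cite{Brenier}. Here we may
take $s=0$, so $\beta<1/10$. All bounds below are uniform in $t$ and $h$, and
carry a factor $\|x^0\|_*$.

By \eqref{eq:decay} and Lemma~\ref{lem:stat}(d), $v^*$ is bounded in $H^\tau$ for
every $\tau<1/2$. In two dimensions it is therefore bounded in $L^p$ for every
$p<4$. Write $\Psi=\cG_h^*r=\nabla T_hf$, where $f=\Lambda_h^*P_hr$. Then $\Psi$ is
bounded in $Y_{1-\beta}\subset L^5$, and $f$ is bounded in $X^{-\beta}$, hence in
$H^{-1/4}$. So $\nabla T_0f$ is bounded in $H^{3/4}$, and
$\|\Psi-\nabla T_0f\|=O(h^{3/4})$. Compare $\Psi$ with a stable piecewise linear
quasi-interpolant of $\nabla T_0f$. The inverse inequality
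$\|\psi\|_{H^{1/4}}\lesssim h^{-1/4}\|\psi\|$, which holds for discontinuous
piecewise polynomials, shows that $\Psi$ is bounded in $H^{1/4}$.

Equation \eqref{eq:adj} reads
\[
r=v^*+(\Psi+\Psi^\top)(\bar v_h+v^*).
\]
It bounds $r$ in $L^{21/10}$. Extend all functions by zero, which preserves the
$H^{1/4}$ bounds. Then $r(\cdot+z)-r$ is $O(|z|^{1/4})$ in $L^1$ and $O(1)$ in
$L^{21/10}$. By H\"older's inequality, it is $O(|z|^{2\tau})$ in $L^2$ for some
$\tau\in(0,1/8)$. So $r$ is bounded in $H^\tau$. Lemmas~\ref{lem:stat}(b) and
\ref{lem:bounds} now bound $f$ in $X^\tau$, and hence in $L^p$ for some $p>2$. By
\eqref{eq:max},
\[
\sup_t\|\Psi(t)\|_{L^\infty}\lesssim\|x^0\|_*.
\]

Any competitor of finite cost has $e\in L^2(0,\infty;U_h)$, because $C=I$. Since
$U_h$ is finite dimensional, all pairings that lead to \eqref{eq:identity} are
absolutely convergent. For small $\rho$, its last term has modulus at most
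$\frac14\|e\|^2_{L^2(L^2)}$, so its right side is nonnegative. \qed

\subsection{Proof of Theorem \ref{thm:loop}}

Let $0\le h\le h_0$. We first study the forced linear closed loop
\begin{equation}\label{eq:linloop}
x=e^{-tS_h}x^0+P_h\cB_hu+\cA_h(x+G_hu)+\cG_hF,\qquad u=K_{h,1}x+w.
\end{equation}
Put $\mathbb X=L^\infty_{\omega/2}(X_h\times\R^m)$. We claim that
\eqref{eq:linloop} has a unique solution, and that
\begin{equation}\label{eq:iss}
\|(x,u)\|_{\mathbb X}\lesssim\|x^0\|_*+\|F\|_{L^\infty_{\omega/2}(Y_{-1/2})}
+\|w\|_{L^\infty_{\omega/2}}.
\end{equation}
Lemma~\ref{lem:linear}(b), on $L^2\times L^2$, gives $|K_{h,1}x|\lesssim\|x\|$.
Thus \eqref{eq:linloop} is a Volterra equation in $H_h$ with kernel
$O(t^{-3/4})$. On an interval of length one it has a unique solution, whose
$H_h$ norm is uniformly bounded by the data. Lemma~\ref{lem:bounds} improves
this to a bound in $X_h$.

If $F=0$ and $w=0$, the shift argument of Step 2 identifies the solution with
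$(P_hv_1,u_1)$, which is $O(e^{-\omega t}\|x^0\|_*)$. In general, split $F$ and $w$
into their restrictions to the intervals $[n,n+1)$. The response to the $n$th
piece vanishes before time $n$ and is unforced after time $n+1$. Since
\[
\sum_{n\le t}e^{-\omega n/2}e^{-\omega(t-n)}\lesssim e^{-\omega t/2},
\]
superposition proves \eqref{eq:iss}.

Let $\widetilde K$ be either feedback in the theorem, with $h=0$ in case (ii). It
is continuous on $H_h$. Put $\Phi=\widetilde K-K_{h,1}$. By the multilinear bounds
of Step 1 and Lemma~\ref{lem:stat}(a), the terms of degree at least two have
Lipschitz constant at most $\sum_{k\ge2}kc^k\rho_1^{k-1}=O(\rho_1)$ on a small ball
$\|x\|_*\le\rho_1$. In case (ii) there is also a linear term, of norm
$O(h_0^\theta)$ by Step 5. These bounds do not depend on $d$.

The nonlinear closed loop is \eqref{eq:linloop} with
\[
F=v\otimes v,\qquad v=x+G_hu,\qquad w=\Phi(x).
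\]
Choose $\rho_1$ and $h_0$ small, and then $\rho$ much smaller than $\rho_1$. By
\eqref{eq:iss}, the associated map is a contraction of the ball of radius
$\rho_1$ in $\mathbb X$. Its fixed point has norm $O(\|x^0\|_*)$. This proves
existence, decay, the stated uniqueness, and admissibility.

The difference $(x-x^*,u-u^*)$ solves \eqref{eq:linloop} with zero initial state
and
\[
F=v\otimes v-v^*\otimes v^*,\qquad
w=\Phi(x)-\Phi(x^*)+\widetilde K(x^*)-K_h(x^*).
\]
The contributions of $F$ and $\Phi(x)-\Phi(x^*)$ can be absorbed in
\eqref{eq:iss}. Together with \eqref{eq:growth}, this gives
\[
0\le J-\cE_h(x^0)\lesssim\|\widetilde K(x^*)-K_h(x^*)\|^2_{L^\infty_{\omega/2}}.
\]
Now insert \eqref{eq:decay} into Theorem~\ref{thm:main}(i),(iv), and decrease
$\rho$ once more to absorb the constant in \eqref{eq:decay}. The norm on the right
is $O(\kappa^{d+1})$ in case (i), and
$O(\kappa^{d+1}+\sum_{k\le d}h_k^\theta\kappa^k)$ in case (ii). This proves both
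cost bounds. \qed

\end{document}
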